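# How Much Overfitting Can Sliced Mutual Information Miss?

Claude

*Autonomous unpublished manuscript*

## Abstract

The mutual information (MI) between learned weights and training data bounds the generalization error, but it is hard to estimate in high dimension. Sliced mutual information (SMI) looks only at a random $d$-dimensional projection of the $D$ weights, and has been linked to generalization for models trained on or near the projection subspace. We ask what it certifies about an ordinary algorithm that never sees the projection. For Lipschitz losses on a ball, we determine the worst-case generalization error up to universal constants, for every SMI budget that is not exponentially small in $D-d$. With at least $D-d$ samples, the discarded directions cost as much as $(D-d)^3/D^2$ additional nats. Thus SMI can replace MI, at the price of a constant number of nats, exactly when $D-d=O(D^{2/3})$. The proof shows that a random projection determines each Lipschitz statistic of a random vector more accurately than it determines the vector, by a factor of order $\sqrt{1-d/D}$. We also obtain a dimension-free Cramér–Wold inequality for sliced Wasserstein distances.

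## 1. Introduction

An algorithm whose output reveals little about its training set cannot overfit much: $I$ nats of information about $n$ samples allow a generalization error of order at most $\sqrt{I/n}$ (Xu & Raginsky, 2017). For large models, this guarantee is difficult to use because $I$ cannot be estimated reliably.

Slicing is a popular response to this difficulty. Sliced mutual information averages MI over random projections (Goldfeld & Greenewald, 2021; Goldfeld et al., 2022). Nadjahi et al. (2024) proved generalization bounds in terms of projected weights, aimed at models trained on or near a random subspace. They noted that their information term resembles SMI, with one difference: SMI requires weights that are independent of the projection. They connected the two quantities in Gaussian mean estimation and linear regression.

This suggests a question. *Train a model in the usual way, and draw the projection afterwards. If the SMI between the weights and the data is small, how much can the model overfit?*

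In this paper, we answer this question for 1-Lipschitz losses on the unit ball of $\mathbb R^D$. Let $m=D-d$ be the number of discarded directions. If the SMI is at most $I$, where $e^{-c_0m}\le I\le D$, the worst-case generalization error is of order

$$
\min\Big\{1,\sqrt{\frac In}\Big\}+\frac mD\min\Big\{1,\sqrt{\frac mn}\Big\}. \tag{1}
$$

When a constant fraction of the directions is discarded, even exponentially small SMI gives no improvement over uniform convergence. On the other hand, the second term is smaller than one might expect. Projection moves the weights by $\sqrt{m/D}$, and this is the distortion paid in the bound of Nadjahi et al. (2024). In (1), that distortion is squared.

The squaring comes from a geometric fact that holds for every distribution. Given a random projection of a vector in the unit ball, any fixed Lipschitz statistic can be estimated with error $O(m/D)$, although the vector itself may be uncertain at scale $\sqrt{m/D}$.

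## 2. Related Work

**Slicing and generalization.** The closest result is the rate-distortion bound of Nadjahi et al. (2024), recalled as Theorem 3.2 below. Sefidgaran et al. (2025) combine projection and quantization with conditional MI. Their general bound retains a distortion term, which they control in structured cases such as linear and generalized linear problems. We identify the smallest possible correction to SMI over all Lipschitz losses.

**Limitations of information measures.** Livni (2023) shows that accurate convex learners can be forced to have large MI. We study the opposite failure, in which the measured information is small and the learner overfits. Semenenko et al. (2025) show that SMI can saturate and can decay with the ambient dimension. Our examples have exponentially small SMI and constant generalization error even when $d=0.99D$.

**Quantitative Cramér–Wold theorems.** Bobkov & Götze (2024) bound the Wasserstein distance on the unit ball by the max-sliced distance raised to the power $2/(D+2)$. Carlier et al. (2025), Niles-Weed & Shkrob (2026) and Zighem (2026) study the sharpness of such comparisons, and the first two also treat higher-dimensional slices. To our knowledge, the known comparisons for general measures have dimension-dependent exponents or constants. Ours is linear with constant 3, up to an additive term of optimal order when $m\gg\log D$.

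**Our work.** We borrow several tools. Resampling a signal from its posterior is standard in Bayesian compressed sensing (e.g., Jalal et al., 2021). That Lipschitz functions are almost radial on random subspaces is the Dvoretzky–Milman phenomenon, and averaging gradients along broken lines is the classical proof of Morrey's inequality. The lower bound combines wiretap coding (Wyner, 1975; Ozarow & Wyner, 1984), the truncation proof of soft covering (Hayashi, 2006; Cuff, 2013), and losses of the type used by Feldman (2016). The main new step is to use approximate radial symmetry about two posterior samples simultaneously.

## 3. Preliminaries

Let $S_n=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$ take values in a standard Borel space. An algorithm $\mathcal A$ returns a random $W$ in a Borel set $\mathrm W\subseteq\mathbb R^D$. For a measurable loss $\ell\ge0$, write $\mathcal R(w)=\mathbb E\,\ell(w,Z)$, $\widehat{\mathcal R}_n(w)=\frac1n\sum_i\ell(w,Z_i)$, and

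$$\mathrm{gen}(\mu,\mathcal A)=\mathbb E[\mathcal R(W)-\widehat{\mathcal R}_n(W)].$$

The loss is *$L$-Lipschitz* if every $\ell(\cdot,z)$ is $L$-Lipschitz for the Euclidean norm. Logarithms are natural. The letter $c$ denotes a positive universal constant that may change between occurrences, and $\lesssim$, $\asymp$ hide only universal constants.

### 3.1. Sliced mutual information

Fix $1\le d<D$ and $m=D-d$. Let $\Theta$ be uniform on $\{\Theta\in\mathbb R^{D\times d}:\Theta^\top\Theta=\mathbf I_d\}$. Unless stated otherwise, **$\Theta$ is independent of $(W,S_n)$**. Write $\mathsf I^\Theta$ for MI at a fixed value of $\Theta$. The SMI with only the weights sliced is

$$\mathsf{SI}_d(W;S_n)=\mathbb E_\Theta\,\mathsf I^\Theta(\Theta^\top W;S_n).$$

Let $F=\ker\Theta^\top$, and let $\Pi_E$ denote orthogonal projection onto a subspace $E$. For a law $P$, let $P^\Theta$ be its image under $\Theta^\top$. The reconstruction error $\varepsilon_d(W)$ is defined and bounded by

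$$
\varepsilon_d(W)^2:=\mathbb E\big\|W-\mathbb E[W\mid\Theta,\Theta^\top W]\big\|^2\le\mathbb E\|\Pi_FW\|^2=\frac mD\,\mathbb E\|W\|^2. \tag{2}
$$

### 3.2. Existing generalization bounds

**Theorem 3.1** (Xu & Raginsky, 2017). *If $\ell(w,Z)$ is $\sigma$-sub-Gaussian for every $w\in\mathrm W$, then $|\mathrm{gen}(\mu,\mathcal A)|\le\sqrt{2\sigma^2\,\mathsf I(W;S_n)/n}$.*

**Theorem 3.2** (Nadjahi et al., 2024, Theorem 5.1). *Let $\ell$ be $L$-Lipschitz on $\mathbb R^D$ with values in $[0,C]$, and allow $W$ to depend on $\Theta$. Then*

$$
|\mathrm{gen}(\mu,\mathcal A)|\le2L\,\mathbb E\|\Pi_FW\|+\frac Cn\sum_{i=1}^n\mathbb E_\Theta\sqrt{\frac{\mathsf I^\Theta(\Theta^\top W;Z_i)}2}.
$$

When $W$ is independent of $\Theta$, the distortion term has order $L\sqrt{m/D}\;\mathbb E\|W\|$, whatever the sample size.

## 4. Sliced Information Bounds for Unconstrained Models

The proofs for this section are in Appendix A.

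### 4.1. A bound in terms of the full sample

**Theorem 4.1.** *Assume that $\ell$ is $L$-Lipschitz, that $\ell(w,Z)$ is $\sigma$-sub-Gaussian for every $w\in\mathrm W$, and that $\mathbb E\|W\|^2$ and $I=\mathsf{SI}_d(W;S_n)$ are finite. Then*

$$
|\mathrm{gen}(\mu,\mathcal A)|\le\mathbb E_\Theta\sqrt{\frac{2\sigma^2\,\mathsf I^\Theta(\Theta^\top W;S_n)}n}+cL\,\varepsilon_d(W)\sqrt{\frac{I+\frac mD\min\{m,n\}}n}.
$$

Unlike the distortion in Theorem 3.2, this correction vanishes as $n$ grows with $I$ fixed. It also involves only the error of the best nonlinear reconstruction of $W$. If $\mathrm W$ is the centered ball of radius $R$, replacing $\ell(w,z)$ by $\ell(w,z)-\ell(0,z)+LR$ leaves the generalization error unchanged and allows $\sigma=LR$. By (2),

$$
|\mathrm{gen}(\mu,\mathcal A)|\lesssim LR\sqrt{\frac{\mathsf{SI}_d(W;S_n)+(D-d)^3/D^2}{n}}.
$$

Here is the idea of the proof. Draw $\widehat W$ from the law of $W$ given its projection. This replica carries at most $I$ nats about the data, so Theorem 3.1 applies to it. The points $W$ and $\widehat W$ lie in one affine space of dimension $m+1$, whose direction is uniformly random as seen from either point. On that space, a Lipschitz function is nearly radial about both points. A function that is radial about two different points is constant, so $W$ and $\widehat W$ should have nearly the same generalization gap. Appendix A makes this quantitative and accounts for the dependence of the gap on the data.

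### 4.2. A smaller distortion via individual samples

For a fixed function, the same argument gives the following estimate.

**Theorem 4.2.** *Let $X$ be any square-integrable random vector independent of $\Theta$, and let $f$ be 1-Lipschitz. Then*

$$
\mathbb E\big|f(X)-\mathbb E[f(X)\mid\Theta,\Theta^\top X]\big|\le c\sqrt{\frac mD}\;\varepsilon_d(X)\le c\,\frac mD\,\big(\mathbb E\|X\|^2\big)^{1/2}.
$$

This reduces the distortion in Theorem 3.2 from order $\sqrt{m/D}$ to order $m/D$, with the same information term.

**Theorem 4.3.** *If $\ell$ is $L$-Lipschitz with values in $[0,C]$, then*

$$
|\mathrm{gen}(\mu,\mathcal A)|\le cL\,\frac mD\,\big(\mathbb E\|W\|^2\big)^{1/2}+\frac Cn\sum_{i=1}^n\mathbb E_\Theta\sqrt{\frac{\mathsf I^\Theta(\Theta^\top W;Z_i)}2}.
$$

Independence from $\Theta$ is necessary. Take $n=1$, a uniform sign $Z_1$, the loss $\ell(w,z)=1-z\langle e_1,w\rangle$ on the unit ball, and $W=Z_1\Pi_Fe_1/\|\Pi_Fe_1\|$. Then $\Theta^\top W=0$, but the generalization error is $\mathbb E\|\Pi_Fe_1\|\asymp\sqrt{m/D}$.

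### 4.3. Application to sliced Wasserstein distances

Let $\mathcal W_1$ be the 1-Wasserstein distance, and set $\mathcal{SW}_d(P,Q)=\mathbb E_\Theta\,\mathcal W_1(P^\Theta,Q^\Theta)$.

**Theorem 4.4.** *For all probability measures $P,Q$ on the centered ball of radius $R$,*

$$
\mathcal W_1(P,Q)\le3\,\mathcal{SW}_d(P,Q)+cR\,\frac{\sqrt{m(m+\log D)}}D.
$$

For $m\ge\log D$, the additive term is $O(Rm/D)$, whereas the triangle inequality gives $2R\sqrt{m/D}$. The gain is unavailable for coordinate projections. Indeed, the uniform laws on the even and odd vertices of $\{\pm D^{-1/2}\}^D$ agree on any $D-1$ coordinates, yet their Wasserstein distance is $2/\sqrt D$.

## 5. Matching Lower Bounds for Unconstrained Models

Let $G(n,d,D,I)$ be the supremum of $|\mathrm{gen}(\mu,\mathcal A)|$ over all data distributions, all 1-Lipschitz losses on the unit ball, and all algorithms with values in that ball that satisfy $\mathsf{SI}_d(W;S_n)\le I$.

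**Theorem 5.1.** *There is a universal $c_0>0$ such that, for all $n\ge1$, $1\le d<D$ and $e^{-c_0m}\le I\le D$,*

$$
G(n,d,D,I)\asymp\min\Big\{1,\sqrt{\frac In}\Big\}+\frac mD\min\Big\{1,\sqrt{\frac mn}\Big\}.
$$

*The lower bound holds with convex losses and a finite data space.*

We draw two consequences. First,

$$\sup_{n\ge1}\sqrt n\;G(n,d,D,1)\asymp1+\frac{(D-d)^{3/2}}D.$$

Hence one nat of SMI guarantees a dimension-free $O(n^{-1/2})$ error if and only if $D-d=O(D^{2/3})$. Second, for $d\le0.99D$, the worst-case error has order $\min\{1,\sqrt{D/n}\}$ even when the SMI is $e^{-cD}$. This is the usual uniform convergence rate, which needs no information constraint.

The proof, given in Appendix B, stores a summary of the data in a code that random projections cannot read. A *$b$-bit code* consists of laws $P_j$ on the unit ball and nonnegative convex 1-Lipschitz functions $\phi_j$, indexed by $j\in\{\pm1\}^b$. With $J$ uniform and $W\mid J\sim P_J$, its *margin* is

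$$\gamma=\mathbb E\Big[\phi_J(W)-\max_{j\ne J}\phi_j(W)\Big].$$

**Proposition 5.2.** *There are universal $c_1,C_1>0$ such that, if $m\ge C_1\log D$ and $1\le b\le m/40$, some $b$-bit code satisfies*

$$\gamma\ge\frac m{80D},\qquad\mathsf{SI}_d(W;J)\le e^{-c_1m}.$$

The same codes show that the order $m/D$ in Theorems 4.2–4.4 is optimal once $m$ exceeds a sufficiently large multiple of $\log D$ (Appendix B.4).

## 6. Conclusion

We determined how much overfitting SMI can miss for Lipschitz losses. For $n\ge D-d$, the cost is equivalent to $(D-d)^3/D^2$ nats. Low-dimensional slices therefore give a useful certificate only with additional structure, such as training near the slice or a restricted class of losses.

Our constants are not optimized, and the lower bounds use constructed algorithms, so they make no claim about SGD on natural data. We have not determined the rate for $I<e^{-c_0m}$. Some restriction on $I$ is needed in Theorem 5.1, since zero SMI implies independence.

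## A. Postponed Proofs for Section 4

**Notation.** Let $\theta_1$ be the first column of $\Theta$, and let $H=F\oplus\mathbb R\theta_1$. Then $H$ is a uniformly random subspace of dimension $m+1$, and $\theta_1\perp F$. Let $B_H(s)$ be its centered ball of radius $s$.

For a pair $(W,S)$ independent of $\Theta$, the *replica* $\widehat W$ is drawn from $P_{W\mid\Theta,\Theta^\top W}$, conditionally independently of $(W,S)$ given $(\Theta,\Theta^\top W)$. The pairs $(\widehat W,\Theta)$ and $(W,\Theta)$ have the same law, so $\widehat W$ is independent of $\Theta$. Moreover,

$$
W-\widehat W\in F,\qquad\mathbb E\|W-\widehat W\|^2=2\varepsilon_d(W)^2,\qquad\mathsf I(S;\Theta,\widehat W)\le\mathsf{SI}_d(W;S), \tag{3}
$$

where the last inequality is data processing.

### A.1. Comparing a vector with its replica

**Lemma A.1.** *Fix $s>0$ and, given $H$, let $u$ be uniform on $B_H(s)$. For every measurable $g:\mathbb R^D\to\mathbb R^D$ with $\|g\|\le1$,*

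$$\mathbb E\exp\Big(\frac D8\|\Pi_{H\cap u^\perp}g(u)\|^2\Big)\le2^{m/2}.$$

*Proof.* The law of $(H,u)$ is rotation invariant. Given $u$, the space $H\cap u^\perp$ is therefore uniform among the $m$-dimensional subspaces of $u^\perp$. So the squared norm is stochastically dominated by

$$B=\frac{N_1^2+\dots+N_m^2}{N_1^2+\dots+N_{D-1}^2},$$

where the $N_i$ are independent standard Gaussians. The ratio $B$ is independent of its denominator, which gives $(D-1)B=\mathbb E[\sum_{i\le m}N_i^2\mid B]$. By Jensen's inequality, $\mathbb Ee^{(D-1)B/4}\le2^{m/2}$. Finally, $D/8\le(D-1)/4$. ∎

For $n\ge1$, define $\psi(x)=\min\{1,x/D\}\min\{1,x/n\}$ on $[0,\infty)$. This function is nondecreasing, and

$$\psi(x)\le x/n,\qquad\psi(\lambda x)\le\lambda^2\psi(x)\quad(\lambda\ge1). \tag{4}$$

**Proposition A.2.** *Let $(W,S)$ be independent of $\Theta$, with $\mathbb E\|W\|^2$ and $I=\mathsf{SI}_d(W;S)$ finite. Let $f\in C^1(\mathbb R^D)$ be a random function determined measurably by $S$. Suppose that $\|\nabla f\|\le1$, and that $\mathbb E\exp(n\|\nabla f(y)\|^2)\le e$ for every fixed $y$. Then*

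$$\mathbb E|f(W)-f(\widehat W)|\lesssim\varepsilon_d(W)\Big(\sqrt{\psi(m)}+\sqrt{I/n}\Big).$$

*Proof.* Put $\rho=\|W-\widehat W\|$ and $r=(\mathbb E\rho^2)^{1/2}=\sqrt2\,\varepsilon_d(W)$. We may assume $r>0$. For $x\in\mathbb R^D$ and $u\in H\setminus\{0\}$, set

$$\tau_x(u)=\frac{\|\Pi_{H\cap u^\perp}\nabla f(x+u)\|}{\|\nabla f(x+u)\|}\in[0,1],$$

with $0/0=0$. This measures the part of the gradient that is tangent, within $x+H$, to the sphere centered at $x$.

**Step 1: exponential moments.** Define a probability measure on $H$ by

$$\pi_H=\frac13\sum_{j\in\mathbb Z}2^{-|j|}\,\mathrm{Unif}\big(B_H(2^jr)\big),$$

and let

$$A(x)=\int e^{D\tau_x(u)^2/8}\,\pi_H(du),\qquad A'(x)=\int e^{n\|\nabla f(x+u)\|^2}\,\pi_H(du).$$

For fixed $x$ and $S$, Lemma A.1 gives $\mathbb E_\Theta A(x)\le2^{m/2}$. For fixed $x$ and $\Theta$, the hypothesis gives $\mathbb E_SA'(x)\le e$. Since $\Theta$ is independent of $(W,S)$, we have $\mathbb EA(W)\le2^{m/2}$.

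For the center $\widehat W$, we change measure. Let $e^\iota$ be the density of $P_{S,\Theta,\widehat W}$ with respect to $P_S\otimes P_{\Theta,\widehat W}$, which exists by (3). Under the product law, $S$, $\Theta$ and $\widehat W$ are mutually independent. Hence

$$\mathbb E\big[e^{-\iota}\big(A(\widehat W)+A'(\widehat W)\big)\big]\le2^{m/2}+e.$$

Put $\kappa=(\iota-1)_+$. Integrating the inequality $x(\log x-1)_+\le x\log x-x+1$ at $x=e^\iota$ under the product law gives $\mathbb E\kappa\le I$. Since $e^{-\kappa}\le\min\{1,e^{1-\iota}\}$,

$$
\mathbb E\big[e^{-\kappa}\big(A(W)+A(\widehat W)+A'(\widehat W)\big)\big]\le(1+e)2^{m/2}+e^2\le e^{3m}. \tag{5}
$$

**Step 2: a path on which the two centers are seen in different directions.** We work on $\{\rho>0\}$, since the complement contributes nothing. Given all previous variables, draw $\xi$ uniformly from $B_H(1)$, and set

$$Y=\tfrac12(W+\widehat W)+\rho\,\theta_1+\tfrac\rho2\,\xi.$$

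For either endpoint $x\in\{W,\widehat W\}$, we have $Y-x\in H$, $\|Y-x\|\le2\rho$ and $\langle Y-x,\theta_1\rangle\ge\rho/2$. Integrating along the two segments gives

$$
|f(W)-f(\widehat W)|\le2\rho\sum_{x\in\{W,\widehat W\}}\int_0^1\big\|\Pi_H\nabla f\big(x+t(Y-x)\big)\big\|\,dt. \tag{6}
$$

Fix a choice of endpoint and $t\in(0,1]$, and write $y=x+t(Y-x)$. The triangle with vertices $W,\widehat W,y$ has base $\rho$ and height at least $t\rho/2$. Its sides at $y$ have lengths at most $2t\rho$ and $2\rho$. Its angle $\alpha$ at $y$ thus satisfies $\sin\alpha\ge1/8$, so $1-|\cos\alpha|\ge1/128$.

For unit vectors $a,a'$, the largest eigenvalue of $aa^\top+a'a'^\top$ is $1+|\langle a,a'\rangle|$. If $a,a'\in H$, it follows that for every $g$,

$$\|\Pi_{H\cap a^\perp}g\|^2+\|\Pi_{H\cap a'^\perp}g\|^2\ge(1-|\langle a,a'\rangle|)\,\|\Pi_Hg\|^2.$$

Apply this to the directions of $y-W$ and $y-\widehat W$, and define

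$$\Lambda=\max\Big\{\tfrac D8\tau_W(y-W)^2,\ \tfrac D8\tau_{\widehat W}(y-\widehat W)^2,\ n\|\nabla f(y)\|^2\Big\}.$$

Using also $\tau\le1$ and $\|\nabla f\|\le1$, we obtain

$$
\|\Pi_H\nabla f(y)\|^2\le128\big(\tau_W(y-W)^2+\tau_{\widehat W}(y-\widehat W)^2\big)\|\nabla f(y)\|^2\lesssim\psi(\Lambda). \tag{7}
$$

**Step 3: the gradient along the path.** Let $j$ be the integer with $2\rho\le2^jr<4\rho$. Given $(S,W,\widehat W,\Theta)$, each of $y-W$ and $y-\widehat W$ is uniform on a ball of $H$ of radius $t\rho/2$, contained in $B_H(2\rho)$. Both conditional laws are therefore at most $M\pi_H$, where

$$M=3\cdot2^{|j|}(8/t)^{m+1}.$$

Bound $e^\Lambda$ by the sum of the three exponentials and apply (5). This gives

$$\mathbb E\big[\mathbf 1_{\rho>0}\,e^{\Lambda-\kappa}/M\big]\le e^{3m}.$$

By Markov's inequality, $T=\mathbf 1_{\rho>0}(\Lambda-\kappa-\log M-3m)_+$ satisfies $\mathbb P(T>s)\le e^{-s}$, so $\mathbb ET^2\le2$. Furthermore,

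$$\Lambda\le\lambda m+\kappa,\qquad\text{where }\lambda=5+|j|+2\log(8/t)+T.$$

By (4), $\sqrt{\psi(\Lambda)}\le2\lambda\sqrt{\psi(m)}+2\sqrt{\kappa/n}$.

Since $|j|\le2+|\log_2(\rho/r)|$, we have $\rho|j|\lesssim r+\rho^2/r$, and so $\mathbb E[\rho|j|]\lesssim r$. By Cauchy–Schwarz, $\mathbb E\rho\le r$, $\mathbb E[\rho T]\le\sqrt2\,r$ and $\mathbb E[\rho\sqrt\kappa]\le r\sqrt I$. Combining these estimates with (7),

$$\mathbb E\big[\rho\,\|\Pi_H\nabla f(y)\|\big]\lesssim r\Big(\log(8/t)\sqrt{\psi(m)}+\sqrt{I/n}\Big).$$

The function $\log(8/t)$ is integrable on $(0,1]$, so (6) completes the proof. ∎

### A.2. Proofs of Theorems 4.1–4.3

When applying Proposition A.2, we may assume that our Lipschitz functions are smooth and defined on $\mathbb R^D$. Indeed, McShane's extension followed by mollification preserves the Lipschitz constant and gives a uniform approximation. For a loss, taking the infimum in McShane's formula over a countable dense set preserves measurability in $z$.

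*Proof of Theorem 4.1.* Let $\Delta=\mathcal R-\widehat{\mathcal R}_n$. For fixed $\Theta$, the replica is the output of a learning algorithm, and $\mathsf I^\Theta(\widehat W;S_n)\le\mathsf I^\Theta(\Theta^\top W;S_n)$. Theorem 3.1 thus bounds $|\mathbb E\Delta(\widehat W)|$ by the first term of the statement.

It remains to bound $\mathbb E|\Delta(W)-\Delta(\widehat W)|$, for which we take $\ell$ smooth. Fix $y$ and put $\zeta=\|\nabla\Delta(y)\|$. By independence of the samples, $\mathbb E\zeta\le L/\sqrt n$. Changing one sample changes $\zeta$ by at most $2L/n$. By McDiarmid's inequality in its moment-generating form, $\zeta$ is $(L/\sqrt n)$-sub-Gaussian, which implies

$$\mathbb E\exp\big(n(\zeta-\mathbb E\zeta)^2/(4L^2)\big)\le\sqrt2.$$

Since $\zeta^2\le2(\mathbb E\zeta)^2+2(\zeta-\mathbb E\zeta)^2$, we get $\mathbb E\exp(n\zeta^2/(8L^2))\le\sqrt2\,e^{1/4}\le e$. Also $\zeta\le2L$. Proposition A.2 therefore applies to $f=\Delta/(3L)$, and $\psi(m)=\frac mD\min\{m,n\}/n$ gives the second term. ∎

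*Proof of Theorem 4.2.* By conditional Jensen, the left side is at most $\mathbb E|f(X)-f(\widehat X)|$. Apply Proposition A.2 with $S$ constant and $n=1$, so that $I=0$ and $\psi(m)=m/D$. The second inequality follows from (2). ∎

*Proof of Theorem 4.3.* Assume $\mathbb E\|W\|^2<\infty$. Fix $i$ and, for $\mu$-almost every $z$, let $P=P_{W\mid Z_i=z}$ and $Q=P_W$. Take $X\sim(P+Q)/2$ independent of $\Theta$. Let $g(\Theta,\cdot)$ be a $[0,C]$-valued version of the conditional expectation of $\ell(X,z)$ given $(\Theta,\Theta^\top X)$. Adding and subtracting $g$ yields

$$
\Big|\int\ell(\cdot,z)\,d(Q-P)\Big|\le C\,\mathbb E_\Theta\mathrm{TV}(P^\Theta,Q^\Theta)+2\,\mathbb E\big|\ell(X,z)-g(\Theta,\Theta^\top X)\big|.
$$

By Theorem 4.2, the last term is at most $cL\frac mD(\mathbb E\|X\|^2)^{1/2}$.

Now integrate over $z\sim\mu$. By Jensen's inequality, $(\mathbb E\|X\|^2)^{1/2}$ averages to at most $(\mathbb E\|W\|^2)^{1/2}$. For each $\Theta$, Pinsker's and Jensen's inequalities bound the average total variation by $\sqrt{\mathsf I^\Theta(\Theta^\top W;Z_i)/2}$. The result follows because $\mathrm{gen}(\mu,\mathcal A)$ is the average of $\int\ell(\cdot,z)\,d(Q-P)$ over $i$ and $z$. ∎

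### A.3. Proof of Theorem 4.4

We use the Dvoretzky–Milman theorem for Lipschitz functions (Schechtman, 1989; see Aubrun & Szarek, 2017, §7.2). If $g$ is 1-Lipschitz on $\mathbb S^{D-1}$ and $E$ is a uniform $k$-dimensional subspace, then for all $s\ge0$,

$$
\mathbb P\Big(\max_{\mathbb S^{D-1}\cap E}g-\min_{\mathbb S^{D-1}\cap E}g>c\sqrt{(k+s)/D}\Big)\le2e^{-s}. \tag{8}
$$

Fix a 1-Lipschitz $f$ on $\mathbb R^D$. Let $o(x,\rho)$ be its oscillation on the sphere $\{x+u:u\in H,\ \|u\|=\rho\}$. Set $\rho_i=2Ri/D$ and $\Omega(x)=\max_{1\le i\le D}o(x,\rho_i)/\rho_i$. For fixed $x$, (8) and a union bound give

$$\mathbb E\,\Omega(x)^2\lesssim(m+\log D)/D. \tag{9}$$

Rounding the radius down to a multiple of $2R/D$ shows that $o(x,\rho)\le\rho\,\Omega(x)+4R/D$ for all $0\le\rho\le2R$.

Choose optimal couplings of $P^\Theta$ and $Q^\Theta$ measurably in $\Theta$ (Villani, 2009, Corollary 5.22). Lift them, using conditional distributions, to a pair $(X,X')$ whose marginals given $\Theta$ are $P$ and $Q$. Each of $X,X'$ is then independent of $\Theta$, so (9) applies to both.

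Write $X'-X=u+v$ with $u\in F$ and $v\perp F$, and let $\rho=\|u\|\le2R$. Then

$$\mathbb E\|v\|=\mathcal{SW}_d(P,Q),\qquad(\mathbb E\rho^2)^{1/2}\le2R\sqrt{m/D},$$

the latter because $\rho\le\|\Pi_FX\|+\|\Pi_FX'\|$. Put $u'=\frac12u+\frac{\sqrt3}2\rho\,\theta_1\in H$, so that $\|u'\|=\|u'-u\|=\rho$. Consider the chain

$$X,\quad X'-u,\quad X'+(u'-u),\quad X+u',\quad X+u,\quad X'.$$

The first, third and fifth steps have length $\|v\|$. The second joins two points of the sphere defining $o(X',\rho)$, and the fourth joins two points of the sphere defining $o(X,\rho)$. Hence

$$|f(X)-f(X')|\le3\|v\|+\rho\big(\Omega(X)+\Omega(X')\big)+8R/D.$$

Take expectations and apply Cauchy–Schwarz with (9). Kantorovich–Rubinstein duality gives the theorem. ∎

## B. Postponed Proofs for Section 5

**Notation.** Let $U$ be the uniform law on $\mathbb S^{D-1}$. For a unit vector $w$ and $0\le s\le1/\sqrt2$, we use the classical cap bound

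$$U\{v:\langle v,w\rangle\ge s\}\le(1-s^2)^{D/2}. \tag{10}$$

It holds because the convex hull of the cap and the origin lies in the ball of radius $\sqrt{1-s^2}$ about $sw$.

### B.1. From codes to learning algorithms

**Lemma B.1.** *Consider a $b$-bit code with margin $\gamma\ge0$, and let $n\ge b$ and $0<q\le1$. There are a finite data space, a convex 1-Lipschitz loss, and an algorithm forming a Markov chain $S_n\to J\to W$, with $J$ uniform and $W\mid J\sim P_J$, such that*

$$\mathsf I(S_n;J)\le bq^2,\qquad\mathrm{gen}(\mu,\mathcal A)\ge\frac{\gamma q}4\sqrt{\frac bn}.$$

*Proof.* Let $Z_i=(T_i,\epsilon_i)$ be uniform on $\{1,\dots,b\}\times\{\pm1\}$, and define

$$\ell(w,(t,s))=\max_{j:\,j_t=-s}\phi_j(w).$$

Put $N_t=\sum_i\epsilon_i\mathbf 1_{T_i=t}$. Given $S_n$, draw independent signs $J_t$ with means $q\,\mathrm{sign}(N_t)$, where $\mathrm{sign}(0)=0$. Then draw $W\sim P_J$.

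Flipping $J_t$ together with all labels of index $t$ preserves the law of $(S_n,J)$, so $J$ is uniform. Given $S_n$, each $J_t$ has $\chi^2$-divergence, and hence KL divergence, at most $q^2$ from a uniform sign. Thus $\mathsf I(S_n;J)\le bq^2$.

The flip symmetries and the permutation symmetries of the indices and of the samples give

$$\mathbb P\big(Z_i=(t,s)\mid J=j\big)=\frac{1+\beta sj_t}{2b},\qquad\beta=\mathbb E[\epsilon_iJ_{T_i}]=\frac{qb}n\,\mathbb E|N_1|.$$

We have $\mathbb EN_1^2=n/b\ge1$ and $\mathbb EN_1^4\le4(n/b)^2$. Hölder's inequality gives $\mathbb E|N_1|\ge\frac12\sqrt{n/b}$, so $\beta\ge\frac q2\sqrt{b/n}$. Since $W$ is independent of $S_n$ given $J$,

$$\mathrm{gen}(\mu,\mathcal A)=\frac\beta{2b}\sum_{t=1}^b\mathbb E\big[\ell(W,(t,-J_t))-\ell(W,(t,J_t))\big].$$

In each summand, the first loss is at least $\phi_J(W)$ and the second is at most $\max_{j\ne J}\phi_j(W)$. Hence $\mathrm{gen}(\mu,\mathcal A)\ge\beta\gamma/2$. ∎

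### B.2. Proof of Proposition 5.2

Take $C_1$ large enough that $m\ge C_1\log D$ implies $m\ge40$. Set

$$a=1/\sqrt2,\qquad\delta=\frac m{40D},\qquad K=\big\lceil2^{D/2}e^{-m/10}\big\rceil\le2\cdot2^{D/2}e^{-m/10}.$$

For a unit vector $v$, let $U_v$ be uniform on $\{w\in\mathbb S^{D-1}:\langle v,w\rangle=a\}$. Draw independent codewords $V_{jk}\sim U$ for $j\in\{\pm1\}^b$ and $1\le k\le K$, and define

$$P_j=\frac1K\sum_kU_{V_{jk}},\qquad\phi_j(w)=\max_k\big(\langle V_{jk},w\rangle-a+\delta\big)_+.$$

**Margin.** We always have $\phi_J(W)\ge\delta$, and every $\phi_j$ is at most 1 on the unit ball. Thus $\gamma\ge\delta-\zeta$, where $\zeta$ is the probability, given the codebook, that $\phi_j(W)>0$ for some $j\ne J$. Given $J$, the codewords with $j\ne J$ are independent of $W$. By (10) and the inequality $1-(a-\delta)^2\le\frac12(1+2\sqrt2\,\delta)$,

$$\mathbb E\zeta\le2^bK\,2^{-D/2}e^{\sqrt2\,m/40}\le2e^{-m/30}. \tag{11}$$

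**Likelihood ratio of a slice.** One coordinate of a uniform point of $\mathbb S^{k-1}$ has density $h_k(t)=\omega_k(1-t^2)_+^{(k-3)/2}$ for $k\ge4$. The normalizing constant $\omega_k$ increases with $k$.

Fix $\Theta$ and a unit vector $v$ with $\Pi_Fv\ne0$. Under $U$, given $\Theta^\top w=y$, the component $\Pi_Fw$ is uniform on the sphere of radius $s=\sqrt{1-\|y\|^2}$ in $F$. Bayes' formula for the pair $(\Theta^\top w,\langle v,w\rangle)$ gives

$$p_v(y):=\frac{dU_v^\Theta}{dU^\Theta}(y)=\frac1{h_D(a)\,s\,\|\Pi_Fv\|}\;h_m\Big(\frac{a-\langle\Theta^\top v,y\rangle}{s\,\|\Pi_Fv\|}\Big).$$

The formula is valid at the particular value $\langle v,w\rangle=a$ by continuity: the density of $U^\Theta$ is proportional to $s^{m-2}$, so the joint density of the pair is bounded and continuous in its second argument.

Let $V\sim U$ and $X\mid V\sim U_V$, independently of $\Theta$. If $\chi$ is the cosine of the angle between $\Pi_FV$ and $\Pi_FX$, then

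$$p_V(\Theta^\top X)=\frac{h_m(\chi)}{h_D(a)\,\|\Pi_FV\|\,\|\Pi_FX\|}.$$

For a fixed $x$, the Johnson–Lindenstrauss estimate states that $\frac Dm\|\Pi_Fx\|^2$ lies between $0.99\|x\|^2$ and $1.01\|x\|^2$ with probability at least $1-2e^{-cm}$ (Dasgupta & Gupta, 2003). Apply it to $V$, $X$ and $V\pm X$, and use polarization. With probability at least $1-8e^{-cm}$, we have $\|\Pi_FV\|\|\Pi_FX\|\ge m/(2D)$ and $\chi^2\ge1/3$. On this event,

$$p_V(\Theta^\top X)\le\frac{2D}m\,2^{(D-3)/2}\Big(\frac23\Big)^{(m-3)/2}\le D\,2^{D/2}e^{-m/5}=:\Gamma.$$

**Soft covering.** Let $\eta=2^{-b}\sum_j\mathbb E_\Theta\mathrm{TV}(P_j^\Theta,U^\Theta)$. The density of $P_j^\Theta$ with respect to $U^\Theta$ is $\frac1K\sum_kp_{V_{jk}}$. Since $X\sim U$, this is an average of independent variables of mean 1 at almost every $y$.

Split each variable according to whether it exceeds $\Gamma$. The lower parts have second moment at most $\Gamma$, so their centered average has expected absolute value at most $\sqrt{\Gamma/K}$. The centered average of the upper parts has expected $L^1(U^\Theta)$ norm at most $2\,\mathbb P(p_V(\Theta^\top X)>\Gamma)$. Therefore

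$$\mathbb E\eta\le\tfrac12\sqrt{\Gamma/K}+8e^{-cm}\le\sqrt D\,e^{-m/20}+8e^{-cm}. \tag{12}$$

By (11) and (12), there is a universal $c_2>0$ such that, for every sufficiently large $C_1$, some codebook satisfies $\eta+\zeta\le e^{-c_2m}\le\delta/2$. Fix this codebook. Its margin is at least $\delta/2=m/(80D)$.

**Information.** Let $\bar P=2^{-b}\sum_jP_j$. The density $x=dP_j^\Theta/d\bar P^\Theta$ lies in $[0,2^b]$, where $x\log x-x+1\le b|x-1|$. Hence

$$\mathrm{KL}(P_j^\Theta\,\|\,\bar P^\Theta)\le2b\,\mathrm{TV}(P_j^\Theta,\bar P^\Theta).$$

By the triangle inequality and convexity, these total variations average to at most $2\eta$. So $\mathsf{SI}_d(W;J)\le4b\eta\le me^{-c_2m}\le e^{-c_2m/2}$ for $C_1$ large. Take $c_1=c_2/2$. ∎

### B.3. Proof of Theorem 5.1

**Upper bound.** Replace $\ell(w,z)$ by $\ell(w,z)-\ell(0,z)+1\in[0,2]$. This preserves the generalization error, shows that $|\mathrm{gen}(\mu,\mathcal A)|\le2$, and allows $\sigma=1$. Now apply Theorem 4.1, Jensen's inequality and (2).

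**First term of the lower bound.** Let

$$b=\max\{1,\lfloor\min(I,n,D/5)\rfloor\},\qquad q=\min\{1,\sqrt I\}.$$

Since $I\le D$, we have $\frac1{10}\min\{I,n\}\le bq^2\le I$.

There are $2^b$ unit vectors $v_j$ with pairwise inner products at most $1/2$. For $b=1$, take antipodal points. Otherwise, the caps $\{v:\langle v,v_j\rangle\ge1/2\}$ around a maximal such family cover the sphere. By (10), the family has at least $(4/3)^{D/2}\ge2^{D/5}\ge2^b$ members.

The code $P_j=\delta_{v_j}$, $\phi_j(w)=(\langle v_j,w\rangle-\frac12)_+$ has margin $1/2$. Lemma B.1 gives an algorithm with

$$\mathsf{SI}_d(W;S_n)\le\mathsf I(S_n;J)\le I,\qquad\mathrm{gen}(\mu,\mathcal A)\gtrsim\min\{1,\sqrt{I/n}\}.$$

**Second term of the lower bound.** Set $c_0=\min\{c_1,1/C_1\}$. If $m\ge C_1\log D$, combine Proposition 5.2 and Lemma B.1 with $b=\min\{n,\lfloor m/40\rfloor\}$ and $q=1$. By data processing,

$$\mathsf{SI}_d(W;S_n)\le\mathsf{SI}_d(W;J)\le e^{-c_1m}\le I,$$

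while $\mathrm{gen}(\mu,\mathcal A)\gtrsim\frac mD\min\{1,\sqrt{m/n}\}$.

If $m<C_1\log D$, then $I\ge e^{-c_0m}\ge1/D\gtrsim m^3/D^2$, so the second term is at most a constant times the first. In either case, $G$ is at least a constant times each term, and hence at least a constant times their sum. ∎

### B.4. Tightness of Theorems 4.2–4.4

Let $m$ exceed a sufficiently large multiple of $\log D$, and take the code of Proposition 5.2 with $b=1$. The function $f=(\phi_+-\phi_-)/2$ is 1-Lipschitz, so

$$\mathcal W_1(P_+,P_-)\ge\int f\,d(P_+-P_-)=\gamma\ge\frac m{80D}.$$

Pinsker's inequality gives $\mathbb E_\Theta\mathrm{TV}(P_+^\Theta,P_-^\Theta)\le\sqrt2\,e^{-c_1m/2}$. Since the unit ball has diameter 2, $\mathcal{SW}_d(P_+,P_-)\le3e^{-c_1m/2}$. The additive term in Theorem 4.4 must therefore have order at least $m/D$, even if the factor 3 is replaced by $e^{c_1m/4}$.

With $n=q=1$, Lemma B.1 turns this code into a problem with loss in $[0,1]$, generalization error at least $m/(320D)$, and SMI at most $e^{-c_1m}$. So the order $m/D$ in Theorem 4.3 is optimal. A smaller order in Theorem 4.2 would give a smaller order in Theorem 4.3 by the proof in Appendix A.2, so that order is optimal as well. ∎
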